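# A Fischer–Burmeister functional for first-order Sobolev spaces

Claude

*Autonomous unpublished manuscript*

### Lipschitz retractions, error bounds, and the curvature of the complementarity set

**Abstract.** The set $\mathbb C$ of pairs of nonnegative $H^1$-functions with vanishing product is studied on a bounded domain satisfying the cone condition. In contrast to the situation in $L^2$, no pointwise NCP-function is globally Lipschitz continuous, and $\mathbb C$ is not a Lipschitz graph over a subspace. It is shown that averages of weighted metric projections onto $\mathbb C$ nevertheless inherit the Lipschitz constants of their counterparts in the plane. This yields an explicit retraction onto $\mathbb C$ with the optimal Lipschitz constant $\sqrt2$. It also yields a nonlocal version of the Fischer–Burmeister merit function which has a nonexpansive gradient, is equivalent to the squared $H^1$-distance to $\mathbb C$, and has no stationary points outside $\mathbb C$. For linear-quadratic control problems, penalization with weight $\sigma$ then produces errors $O(\sigma^{-1})$ in the optimal value and in feasibility. Finally, $\mathbb C$ with its intrinsic metric is shown to be a Hadamard space, for any finite number of controls.

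## 1 Introduction

Many methods for complementarity-constrained optimization rest on a few properties of the planar set $\{(\alpha,\beta)\mid 0\le\alpha\perp\beta\ge0\}$. A function with this zero set is called an NCP-function, a prominent example being the Fischer–Burmeister function [6]
$$\phi(\alpha,\beta):=\sqrt{\alpha^2+\beta^2}-\alpha-\beta .$$
The merit function $\frac12\phi^2$ has a Lipschitz continuous gradient which vanishes only at feasible points, and it is equivalent to the squared distance to the feasible set [17]. Moreover, feasibility can be restored by the Lipschitz map $(\alpha,\beta)\mapsto((\alpha-\beta)^+,(\alpha-\beta)^-)$, which comes from Minty's parametrization [13]. Applied pointwise, all of this carries over to $\mathbb R^n$ and to $L^2(\Omega)$.

In optimal control, the space $L^2(\Omega)$ has the drawback that its complementarity set is not weakly sequentially closed. Clason, Deng, Mehlitz, and Prüfert [4] therefore work with
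$$\mathbb C:=\{(u,v)\in H^1(\Omega)^2\mid u\ge0,\ v\ge0,\ uv=0\text{ a.e.}\}$$
and penalize this constraint by $F(u,v):=\frac12\int_\Omega\phi(u,v)^2\,\mathrm dx$. Further penalty schemes are compared in [5]. However, $F$ measures infeasibility only in $L^2(\Omega)$, and pointwise restoration is unstable in $H^1(\Omega)$. For instance, the functions $z_\delta(x):=x-\delta$ on $(-1,1)$ satisfy $\|z_\delta-z_0\|_{H^1}=\sqrt2\,\delta$, whereas $\|z_\delta^+-z_0^+\|_{H^1}\ge\sqrt\delta$ for $0<\delta<1$. This leads to the following question.

> Does $\mathbb C$ admit a Lipschitz retraction and a Fischer–Burmeister merit function with respect to the $H^1$-norm?

The answer is affirmative, and the constants are those of the plane. For $(a,b)\in H^1(\Omega)^2$ and $\lambda>0$, let $(u_\lambda,v_\lambda)$ minimize $\lambda\|u-a\|_{H^1}^2+\|v-b\|_{H^1}^2$ over $\mathbb C$. For fixed $\lambda$, this projection is multivalued at some points and discontinuous. Nevertheless, the average
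$$R(a,b):=\left(\int_0^1u_\lambda\,\frac{\mathrm d\lambda}{2\lambda^{1/2}},\ \int_1^\infty v_\lambda\,\frac{\mathrm d\lambda}{2\lambda^{3/2}}\right)\tag{1}$$
is well defined, lies in the nonconvex set $\mathbb C$, and is $\sqrt2$-Lipschitz in $(a,b)$. Averaging the optimal values against an explicit kernel gives the merit function. Both results follow from one transfer theorem. It holds for all inner products satisfying the first Beurling–Deny condition, so the constants depend neither on the domain nor on its dimension. The construction has a geometric explanation: $\mathbb C$ is a Hadamard space in its intrinsic metric, and for $a,b\ge0$ the point $R(a,b)$ is the midpoint of $(2a,0)$ and $(0,2b)$.

Several earlier ideas are related. For any nonempty closed subset of a Hilbert space, the Lasry–Lions envelope [10] provides a smooth merit function equivalent to the squared distance. In general, it has infeasible stationary points and provides no retraction. For the Euclidean complementarity set, Wang, Themelis, Markovsky, and Patrinos [18] computed this envelope and proved a Polyak–Łojasiewicz inequality. Their setting has a product structure which the $H^1$-norm lacks. The same applies to the classical fact that $L^2$-maps into a Hadamard space form a Hadamard space [8].

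The lattice argument in Section 3 goes back to Topkis [16]; see [2] for submodularity in quadratic problems with M-matrices. The block decomposition is modeled on Fujishige's decomposition for polymatroids [7] and on the description of geodesics in tree space by Owen and Provan [15]. Derivatives of cone projections are treated in the spirit of Mignot [12]. In finite dimensions, the curvature statement is an application of Moussong's lemma [14]. The transfer theorem, and its consequences and the curvature bound in Sobolev spaces, appear to be new.

Section 2 states the control problem and shows that the standard constructions fail. The transfer theorem and the retraction are obtained in Section 3. The merit function and the associated penalty method are the subject of Section 4. Curvature is discussed in Section 5, and Section 6 lists some open questions.

**Basic notation.** Set $z^\pm:=\max\{\pm z,0\}$. The symbols $\wedge$ and $\vee$ denote the pointwise minimum and maximum, and $[0,c]$ is an order interval. For tuples, these notions are understood componentwise. Products of Hilbert spaces carry the Hilbert product norm, and gradients are Riesz representatives. A *retraction* onto a set is a map from the whole space into this set which fixes each of its points.

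**Function spaces.** Whenever $H^1(\Omega)$ is considered, $\Omega\subset\mathbb R^d$ is a bounded domain satisfying the cone condition, and $\|z\|_{H^1}^2=\|z\|_{L^2}^2+\|\nabla z\|_{L^2}^2$. The embedding into $L^2(\Omega)$ is then compact. Recall that Lipschitz curves in a Hilbert space are differentiable almost everywhere and are the integrals of their derivatives.

## 2 Problem setting and failure of the standard constructions

The state-reduced problem from [4] reads
$$j(u,v):=\tfrac12\|\mathtt S[u,v]-y_{\rm d}\|_{\mathcal D}^2+\tfrac{\alpha_1}2\|u\|_{L^2}^2+\tfrac{\alpha_2}2\|v\|_{L^2}^2+\tfrac\varepsilon2\big(\|u\|_{H^1}^2+\|v\|_{H^1}^2\big)\to\min_{(u,v)\in\mathbb C}.\tag{OC}$$
Here, $\mathtt S$ is a bounded linear operator from $H^1(\Omega)^2$ into a Hilbert space $\mathcal D$, $y_{\rm d}\in\mathcal D$, $\alpha_1,\alpha_2\ge0$, and $\varepsilon>0$. By [4, Section 2], $\mathbb C$ is weakly sequentially closed and (OC) has a solution. Its optimal value is denoted by $\bar j$.

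### 2.1 Pointwise and linear constructions

The first obstruction is a known type of degeneracy of superposition operators, see [11] and [1]. A proof is included for completeness.

**Proposition 2.1.** *Let the superposition operator of $\psi\colon\mathbb R^2\to\mathbb R^l$ be Lipschitz continuous from $H^1(\Omega)^2$ to $H^1(\Omega)^l$. Then $\psi$ is affine. In particular, it is neither an NCP-function nor a retraction onto the planar complementarity set.*

*Proof.* Constant arguments show that $\psi$ is Lipschitz continuous. Put $\theta_k(x):=\operatorname{dist}(kx_1,2\mathbb Z)$, fix $\xi,\eta\in\mathbb R^2$, and let $h(s):=\psi(\xi+s\eta)-\psi(s\eta)$. By assumption, $h(\theta_k)$ is bounded in $H^1(\Omega)^l$. Since $\Omega$ contains a cube, $\|\nabla h(\theta_k)\|_{L^2}^2\ge ck^2\int_0^1|h'|^2$ holds for some $c>0$ and large $k$. Thus $h(1)=h(0)$, i.e., the continuous map $\psi-\psi(0)$ is additive. ∎

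In $L^2(\Omega)$, the operator $(u,v)\mapsto u-v$ is a bi-Lipschitz map from the complementarity set onto the whole space. No linear operator can take over this role in $H^1(\Omega)$.

**Proposition 2.2.** *There is no bounded linear operator $\mathtt L$ from $H^1(\Omega)^2$ into a normed space such that $\mathtt L(\mathbb C)=\mathtt L(H^1(\Omega)^2)$ and $\|\mathtt L[w-w']\|\ge\|w-w'\|$ for all $w,w'\in\mathbb C$. In particular, $\mathbb C$ is not the graph of a Lipschitz map from a closed subspace into a closed complement.*

*Proof.* Suppose that $\mathtt L$ exists. A pair $(p,q)$ with $pq\le0$ is the difference of $(p^+,q^+)\in\mathbb C$ and $(p^-,q^-)\in\mathbb C$. Hence,
$$\|\mathtt L[p,q]\|\ge\|(p,q)\|\qquad\text{whenever }pq\le0.\tag{2}$$
The functions $\varphi_k:=\theta_k/k$ satisfy $0\le\varphi_k\le1/k$, $|\nabla\varphi_k|=1$, and $\varphi_k\rightharpoonup0$. Choose $(u_k,v_k)\in\mathbb C$ with
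$$n_k:=(u_k-\varphi_k,v_k-\varphi_k)\in\ker\mathtt L.$$
At almost every point, $\nabla u_k$ or $\nabla v_k$ vanishes, so $\|n_k\|^2\ge|\Omega|$. By (2), the pairs $(u_k,v_k)$ are bounded, and their weak cluster points lie in $\mathbb C\cap\ker\mathtt L=\{0\}$. Thus, $v_k\to0$ in $L^2(\Omega)$.

Fix $\delta>0$ and define
$$\psi_k:=(1-v_k/\delta)^+,\qquad \tilde n_k:=\big(u_k+(k^{-1}-\varphi_k)\psi_k,\ v_k-\delta-\varphi_k\psi_k\big).$$
On $\{v_k\ge\delta\}$, the first component of $\tilde n_k$ vanishes. Elsewhere, it is nonnegative and the second one is nonpositive. Hence, (2) gives $\|\tilde n_k\|\le\|\mathtt L\|\,\|\tilde n_k-n_k\|$.

The sequence $\psi_k$ is bounded in $H^1(\Omega)$ and tends to $1$ in $L^2(\Omega)$. Therefore,
$$\tilde n_k-n_k=\big(k^{-1}\psi_k+\varphi_k(1-\psi_k),\ -\delta+\varphi_k(1-\psi_k)\big)\to(0,-\delta)\quad\text{in }H^1(\Omega)^2.$$
It follows that $|\Omega|^{1/2}\le(1+\|\mathtt L\|)\,\delta\,|\Omega|^{1/2}$, which is false for small $\delta$. ∎

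### 2.2 Standing assumption

The positive results use only the order structure of $H^1(\Omega)$.

**Assumption 2.3.** The set $\Omega$ is open in $\mathbb R^d$, or it is finite and carries the counting measure. The separable Hilbert space $(\mathcal V,\langle\cdot,\cdot\rangle)$ is continuously embedded in $L^2(\Omega)$, and
$$z^+\in\mathcal V,\qquad\langle z^+,z^-\rangle\le0\qquad\text{for all }z\in\mathcal V.$$

This is the first Beurling–Deny condition. It covers $H^1(\Omega)$, $H^1_0(\Omega)$, $L^2(\Omega)$, and $H^s(\Omega)$ with the Gagliardo norm for $0<s<1$. It also covers $\mathbb R^n$ with any inner product whose matrix has nonpositive off-diagonal entries, e.g., linear finite elements on a nonobtuse mesh with lumped mass matrix.

From now on, $\mathcal X:=\mathcal V^2$, and $\mathbb C$ is the complementarity set in $\mathcal X$. It is closed. The choice $\mathcal V=\mathbb R$ will be called the *planar case*.

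Assumption 2.3 implies
$$\|z^+\|^2+\|z^-\|^2\le\|z\|^2.\tag{3}$$
In particular, $z_n\to z$ in $\mathcal V$ implies $z_n^\pm\rightharpoonup z^\pm$ in $\mathcal V$. Furthermore, for $a,u,u'\in\mathcal V$ and $p:=(u-u')^+$,
$$\|u-p-a\|^2+\|u'+p-a\|^2\le\|u-a\|^2+\|u'-a\|^2,\tag{4}$$
since the left-hand side minus the right-hand side equals $2\langle p,(u-u')^-\rangle$.

For $u\ge0$, let $I(u)$ be the closed linear span of $[0,u]$ in $\mathcal V$. Its elements vanish almost everywhere on $\{u=0\}$.

**Lemma 2.4.** *Let $t\mapsto u(t)\in\mathcal V$ be nonnegative in a neighborhood of $t_0\in\mathbb R$ and differentiable at $t_0$. Then $\dot u(t_0)\in I(u(t_0))$.*

*Proof.* The quotients $z_t:=(u(t)-u(t_0))/|t-t_0|$ satisfy $z_t^-\le u(t_0)/|t-t_0|$, so $z_t^-\in I(u(t_0))$. Their weak limits as $t\downarrow t_0$ and $t\uparrow t_0$ are $\dot u(t_0)^-$ and $\dot u(t_0)^+$, respectively. ∎

## 3 Averaged projections

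### 3.1 Weighted projections

For measurable $E\subset\Omega$, let $K_E$ be the closed convex cone of nonnegative elements of $\mathcal V$ which vanish outside $E$. Consider
$$M=\bigcup_{E\in\mathfrak A}K_E\times K_{\Omega\setminus E},$$
where $\mathfrak A$ is either a finite algebra of measurable sets or the algebra of all measurable sets. In the latter case, $M=\mathbb C$. In both cases, $M$ is closed and has the following properties.

- If $(u,v),(u',v')\in M$, then $(u\wedge u',v\vee v')\in M$ and $(u\vee u',v\wedge v')\in M$.
- If $(u,v)\in M$, $p\in[0,u]$, $q\in[0,v]$, and $s,t\ge-1$, then $(u+sp,v+tq)\in M$.

For $w=(a,b)\in\mathcal X$ and $\lambda>0$, define
$$m^M_w(\lambda):=\inf_{(u,v)\in M}\big(\lambda\|u-a\|^2+\|v-b\|^2\big).\tag{5}$$
The superscript is omitted for $M=\mathbb C$, so that $m_w(1)=\operatorname{dist}(w,\mathbb C)^2$. A parameter $\lambda$ is called *regular* if $m_w^M$ is differentiable there. By concavity, all but countably many parameters are regular.

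**Lemma 3.1.** *For regular $\lambda$, problem (5) has a unique solution $(u_\lambda,v_\lambda)$, and every minimizing sequence converges to it strongly. The functions $u_\lambda$ and $v_\lambda$ are the orthogonal projections of $a$ onto $I(u_\lambda)$ and of $b$ onto $I(v_\lambda)$, respectively. If $\lambda\le\mu$ are regular, then $u_\lambda\le u_\mu$ and $v_\lambda\ge v_\mu$.*

*Proof.* Write $A(u):=\|u-a\|^2$, $B(v):=\|v-b\|^2$, and $m:=m^M_w$. Let $(u_n,v_n)$ be minimizing for a regular $\lambda$. For each $\lambda'>0$,
$$m(\lambda')\le m(\lambda)+(\lambda'-\lambda)A(u_n)+o(1).$$
Every cluster point of $A(u_n)$ is thus a supergradient of $m$ at $\lambda$, which gives
$$A(u_n)\to m'(\lambda).\tag{6}$$
If $p_n\in[0,u_n]$ is bounded in $\mathcal V$, comparison with $(u_n+sp_n,v_n)$ yields $2s\langle u_n-a,p_n\rangle+s^2\|p_n\|^2\ge o(1)$ for every $|s|\le1$. Hence,
$$\langle u_n-a,p_n\rangle\to0.\tag{7}$$
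The analogue of (7) holds for the second component.

Now let $(u_n',v_n')$ be minimizing for a regular $\mu\ge\lambda$. Put
$$p_n:=(u_n-u_n')^+\in[0,u_n],\qquad q_n:=(v_n'-v_n)^+\in[0,v_n'].$$
These sequences are bounded by (3). From (7) and then (4), one obtains
$$\begin{aligned}A(u_n-p_n)&=A(u_n)+\|p_n\|^2+o(1),&\quad A(u_n'+p_n)&\le A(u_n')-\|p_n\|^2+o(1),\\ B(v_n'-q_n)&=B(v_n')+\|q_n\|^2+o(1),& B(v_n+q_n)&\le B(v_n)-\|q_n\|^2+o(1).\end{aligned}$$
Both $(u_n-p_n,v_n+q_n)$ and $(u_n'+p_n,v_n'-q_n)$ belong to $M$. Using them as competitors for $\lambda$ and $\mu$, respectively, gives
$$\mu\|p_n\|^2-o(1)\le\|q_n\|^2\le\lambda\|p_n\|^2+o(1).$$
Since $\mu\ge\lambda$, the left inequality shows that $(u_n-p_n,v_n+q_n)$ is again minimizing for $\lambda$. By (6), $A(u_n-p_n)-A(u_n)\to0$. Thus $p_n\to0$, and then $q_n\to0$.

For $\mu=\lambda$, this and symmetry show that the difference of any two minimizing sequences tends to zero. Applying this to pairs of subsequences shows that every minimizing sequence is a Cauchy sequence. Existence, uniqueness, and convergence follow. For constant sequences, $p_n=q_n=0$ is the asserted monotonicity, and (7) is the asserted orthogonality. ∎

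In particular, $\|u_\lambda\|\le\|a\|$ and $\|v_\lambda\|\le\|b\|$. The value (5) is jointly continuous in $(w,\lambda)$. If $(w_n,\lambda_n)\to(w,\lambda)$, then solutions for $(w_n,\lambda_n)$ therefore form a minimizing sequence for $(w,\lambda)$. They converge to $(u_\lambda,v_\lambda)$ whenever $\lambda$ is regular for $w$.

Consequently, for $c_1,c_2\in\mathbb R$ and $\omega_1,\omega_2\in L^1(0,\infty)$, the Bochner integrals in
$$T^M(a,b):=\left(c_1a+\int_0^\infty u_\lambda\,\omega_1(\lambda)\,\mathrm d\lambda,\ \ c_2b+\int_0^\infty v_\lambda\,\omega_2(\lambda)\,\mathrm d\lambda\right)$$
exist, and $T^M\colon\mathcal X\to\mathcal X$ is continuous by dominated convergence. The operator $T:=T^{\mathbb C}$ is called an *averaged projection*. Its *symbol* $\tau\colon\mathbb R^2\to\mathbb R^2$ is the operator defined by the same coefficients in the planar case.

For $\xi=(\alpha,\beta)\in\mathbb R^2$, one has
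$$m_\xi(\lambda)=\min\{\lambda(\alpha^+)^2,(\beta^+)^2\}+\lambda(\alpha^-)^2+(\beta^-)^2.\tag{8}$$
Put $g_1(s):=c_1+\int_s^\infty\omega_1$ and $g_2(s):=c_2+\int_0^s\omega_2$ for $s\in[0,\infty]$. The symbol is continuous, positively homogeneous, and given by
$$\begin{aligned}\tau(\alpha,\beta)&=\big(g_1(\beta^2/\alpha^2)\,\alpha,\ g_2(\beta^2/\alpha^2)\,\beta\big)&&\text{for }\xi\ge0,\ \xi\ne0,\\ \tau(\alpha,\beta)&=\tau(\alpha^+,\beta^+)-(c_1\alpha^-,c_2\beta^-)&&\text{in general.}\end{aligned}\tag{9}$$

### 3.2 The transfer theorem

The next result reduces estimates for averaged projections to estimates in the plane.

**Theorem 3.2.** *Let Assumption 2.3 hold.*

1. *If the symbol of an averaged projection $T$ is $L$-Lipschitz, then $T$ is $L$-Lipschitz on $\mathcal X$.*
2. *For each $w\in\mathcal X$, there is a nonnegative Borel measure $\nu_w$ of mass $\|w\|^2$ on the unit circle such that*
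$$m_w(\lambda)=\int m_\xi(\lambda)\,\mathrm d\nu_w(\xi),\qquad\|T(w)\|^2=\int|\tau(\xi)|^2\,\mathrm d\nu_w(\xi)\tag{10}$$
*for all $\lambda>0$ and all averaged projections $T$ with symbol $\tau$.*

*Proof.* In Steps 1–3, the algebra $\mathfrak A$ is finite. The metric projection onto $K_E$ is denoted by $P_E$.

*Step 1: a block formula.* The function $m_w^M$ is the minimum of the finitely many affine functions
$$\lambda\mapsto\lambda\|a-P_Ea\|^2+\|b-P_{\Omega\setminus E}b\|^2,\qquad E\in\mathfrak A.$$
Let $\lambda_1<\dots<\lambda_k$ be its kinks in $(0,\infty)$, where $k=0$ is allowed, and put $\lambda_0:=0$, $\lambda_{k+1}:=\infty$. There are distinct sets $E_0,\dots,E_k\in\mathfrak A$ such that the solution of (5) on $(\lambda_i,\lambda_{i+1})$ is
$$(u^i,v^i):=(P_{E_i}a,\,P_{\Omega\setminus E_i}b).\tag{11}$$
With $u^{-1}:=0$, $u^{k+1}:=u^k$, $v^{-1}:=v^0$, and $v^{k+1}:=0$, define
$$w_i=(p_i,q_i):=(u^i-u^{i-1},\,v^{i-1}-v^i)\quad(0\le i\le k+1),\qquad w_*=(p_*,q_*):=(a-u^k,\,b-v^0).\tag{12}$$
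By Lemma 3.1, the spaces $I(u^i)$ increase and the spaces $I(v^i)$ decrease with $i$. Hence, $\mathcal X$ is the orthogonal sum of
$$\mathcal X_i:=\big(I(u^i)\ominus I(u^{i-1})\big)\times\big(I(v^{i-1})\ominus I(v^i)\big),\qquad\mathcal X_*:=I(u^k)^\perp\times I(v^0)^\perp.$$
Again by Lemma 3.1, the orthogonal projections $Q_i,Q_*$ onto these spaces satisfy $Q_iw=w_i$ and $Q_*w=w_*$.

For $1\le i\le k$, Pythagoras' theorem shows that at $\lambda_i$ the slope of $m_w^M$ drops by $\|p_i\|^2>0$ and its intercept rises by $\|q_i\|^2$. Continuity at the kink therefore gives
$$\lambda_i=\|q_i\|^2/\|p_i\|^2.\tag{13}$$
Note also that $q_0=0$ and $p_{k+1}=0$. Define $D(p,q):=(c_1p,c_2q)$, $\hat\tau(0,0):=0$, and otherwise
$$\hat\tau(p,q):=(g_1(s)p,\,g_2(s)q),\qquad s:=\|q\|^2/\|p\|^2\in[0,\infty].$$
Since $u_\lambda=\sum_{\lambda_i<\lambda}p_i$ and $v_\lambda=\sum_{\lambda_i>\lambda}q_i$, integration and (13) yield
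$$T^M(w)=\sum_{i=0}^{k+1}\hat\tau(w_i)+Dw_*.\tag{14}$$
The maps $\hat\tau$ and $D$ leave each $\mathcal X_i$ and $\mathcal X_*$ invariant, so the summands are orthogonal. Set $\xi_i:=(\|p_i\|,\|q_i\|)$ and $\xi_*:=-(\|p_*\|,\|q_*\|)$. Summing over all indices including $*$, one obtains from (8), (9), and (13) that
$$\|w\|^2=\sum|\xi_i|^2,\qquad m_w^M(\lambda)=\sum m_{\xi_i}(\lambda),\qquad\|T^M(w)\|^2=\sum|\tau(\xi_i)|^2.\tag{15}$$

*Step 2: a single block.* Let $\tau$ be $L$-Lipschitz. Its first component vanishes for $\alpha=0$, and its second one vanishes for $\beta=0$. By (9) and continuity, $|g_1|,|g_2|\le L$ on $[0,\infty]$. In particular, $\|D\|\le L$.

For $g,g'\in\mathbb R$ and $p,p'\in\mathcal V$,
$$\|gp-g'p'\|^2=(g\|p\|-g'\|p'\|)^2+2gg'\big(\|p\|\|p'\|-\langle p,p'\rangle\big).$$
Apply this to both components of $\hat\tau$, with $\xi:=(\|p\|,\|q\|)$ and $\xi':=(\|p'\|,\|q'\|)$. This gives
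$$\begin{aligned}\|\hat\tau(p,q)-\hat\tau(p',q')\|^2&\le|\tau(\xi)-\tau(\xi')|^2+2L^2\big(\xi\cdot\xi'-\langle p,p'\rangle-\langle q,q'\rangle\big)\\&\le L^2\|(p,q)-(p',q')\|^2.\end{aligned}$$
Thus, $\hat\tau$ is $L$-Lipschitz.

*Step 3: moving blocks.* Consider a segment $w(t)=(a(t),b(t))=w+th$ with $h=(h_1,h_2)$ and $t\in[0,1]$. For each $t$, choose a tuple $\mathbf E(t)=(E_0,\dots,E_k)$ as in Step 1. Only finitely many tuples occur. For a fixed tuple, formulas (11), (12), and the right-hand side of (14) define a Lipschitz function of $t$. Hence, $\Theta(t):=T^M(w(t))$ is a continuous selection of finitely many Lipschitz functions. It is Lipschitz continuous by Lemma A.1.

For almost every $t_0\in(0,1)$, the curves $\Theta$, $P_Ea(\cdot)$, and $P_Eb(\cdot)$, $E\in\mathfrak A$, are differentiable at $t_0$. Discarding countably many further points, one may assume that $t_0$ is an accumulation point of
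$$Z:=\{t\mid\mathbf E(t)=\mathbf E(t_0)\}.$$
Fix such a $t_0$ and its tuple, and let $u^i(t):=P_{E_i}a(t)$.

Every $z\in[0,u^i(t_0)]$ belongs to the cone $K_{E_i}$. Thus, $\langle a(t)-u^i(t),z\rangle\le0$ for all $t$, with equality at $t_0$. Differentiating shows that $h_1-\dot u^i(t_0)$ is orthogonal to $I(u^i(t_0))$. By Lemma 2.4, $\dot u^i(t_0)$ is therefore the orthogonal projection of $h_1$ onto this space. The same argument applies to $v^i$.

With $Q_i$ and $Q_*$ frozen at $t_0$, it follows that $w_i(t)=Q_iw(t)+o(|t-t_0|)$ for all indices including $*$. Hence,
$$\Theta(t)=\Lambda(w(t))+o(|t-t_0|)\quad\text{for }t\in Z,\qquad\text{where }\Lambda:=\sum_{i=0}^{k+1}\hat\tau\circ Q_i+DQ_*.$$
As an orthogonal sum of $L$-Lipschitz maps, $\Lambda$ is $L$-Lipschitz. Letting $t\to t_0$ in $Z$ gives $\|\dot\Theta(t_0)\|\le L\|h\|$. Integration shows that $T^M$ is $L$-Lipschitz.

*Step 4: passage to the limit.* Choose a dense sequence $(y_l,z_l)$ in $\mathbb C$. Let $M_n$ correspond to the algebra generated by the sets $\{y_l>0\}$, $l\le n$. The sets $M_n\subset\mathbb C$ increase and have dense union, so $m_w^{M_n}(\lambda)\to m_w(\lambda)$.

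For all but countably many $\lambda$, the solutions of (5) over $M_n$ thus converge to the solution over $\mathbb C$, by Lemma 3.1. Dominated convergence gives $T^{M_n}(w)\to T(w)$, which proves the first assertion.

By (15) and homogeneity, (10) holds for $M_n$ with the measure $\sum_{\xi_i\ne0}|\xi_i|^2\delta_{\xi_i/|\xi_i|}$. These measures have mass $\|w\|^2$ and depend on neither $T$ nor $\lambda$. Any weak-$*$ cluster point can be taken as $\nu_w$. ∎

### 3.3 A Lipschitz retraction

**Theorem 3.3.** *Under Assumption 2.3, the operator $R$ from (1) is a retraction of $\mathcal X$ onto $\mathbb C$. Both $R$ and $\operatorname{id}-R$ are $\sqrt2$-Lipschitz, and*
$$\operatorname{dist}(w,\mathbb C)\le\|w-R(w)\|\le\sqrt2\operatorname{dist}(w,\mathbb C)\qquad\text{for all }w\in\mathcal X.\tag{16}$$
*For $\mathcal V=H^1(\Omega)$, no retraction onto $\mathbb C$ has a smaller Lipschitz constant.*

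*Proof.* For regular $\lambda<1<\mu$, Lemma 3.1 gives $0\le u_\lambda v_\mu\le u_\mu v_\mu=0$. The components of $R(w)$ are therefore nonnegative and orthogonal in $L^2(\Omega)$, i.e., $R(w)\in\mathbb C$. Both weights in (1) have integral one, so $R$ fixes $\mathbb C$.

By (9), the symbol of $R$ is
$$\tau(\alpha,\beta)=\big((\alpha^+-\beta^+)^+,\,(\alpha^+-\beta^+)^-\big),$$
which is $\sqrt2$-Lipschitz. The symbol of $\operatorname{id}-R$ equals $(\alpha\wedge\beta,\alpha\wedge\beta)$ on the positive quadrant and $-(\alpha^-,\beta^-)$ elsewhere. It is $\sqrt2$-Lipschitz as well, and its squared norm is at most $2m_\xi(1)$. Theorem 3.2 yields the Lipschitz bounds and the upper estimate in (16). The lower one follows from $R(w)\in\mathbb C$.

Let $\mathcal V=H^1(\Omega)$, let $R'$ be an $L$-Lipschitz retraction, and fix $a\ge0$ with $\|a\|=1$. Put $(u(t),v(t)):=R'((1-t)a,ta)$. By Lemma 2.4, $\dot u\dot v=0$ for almost every $t$, and hence $\langle\dot u,\dot v\rangle=0$. Since $u-v$ runs from $a$ to $-a$,
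$$2\le\int_0^1\|\dot u-\dot v\|\,\mathrm dt=\int_0^1\|(\dot u,\dot v)\|\,\mathrm dt\le\sqrt2\,L.\qquad∎$$

**Remark 3.4.** The sign condition in Assumption 2.3 cannot be dropped. Equip $\mathcal V=\mathbb R^2$ with an inner product in which $e_1,e_2$ are unit vectors at a small angle $\vartheta$. The points $(e_1,e_2)$ and $(e_2,e_1)$ have distance at most $\sqrt2\,\vartheta$. A curve joining them in $\mathbb C$ must leave $\{(se_1,te_2)\mid s,t>0\}$ at a point with $st=0$, so its length is at least one. The Lipschitz constant of any retraction is thus at least $1/(\sqrt2\,\vartheta)$.

## 4 Penalization in the Sobolev norm

### 4.1 Penalty term

On the positive quadrant, $\phi^2$ turns out to be a positive mixture of the weighted squared distances (8). This suggests the definition
$$\mathcal F(w):=\frac12\int_0^\infty m_w(\lambda)\,\kappa(\lambda)\,\mathrm d\lambda,\qquad\kappa(\lambda):=\frac{(1+\lambda)^{3/2}-\lambda^{3/2}-1}{2(\lambda+\lambda^2)^{3/2}}>0.$$

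**Theorem 4.1.** *Let Assumption 2.3 hold. Then $\mathcal F$ is Fréchet differentiable on $\mathcal X$, and its gradient*
$$\nabla\mathcal F(a,b)=\left(a-\int_0^\infty u_\lambda\,\lambda\kappa(\lambda)\,\mathrm d\lambda,\ \ b-\int_0^\infty v_\lambda\,\kappa(\lambda)\,\mathrm d\lambda\right)\tag{17}$$
*is $1$-Lipschitz. For all $w\in\mathcal X$,*
$$(2-\sqrt2)\operatorname{dist}(w,\mathbb C)\le\sqrt{2\mathcal F(w)}\le\operatorname{dist}(w,\mathbb C),\qquad\|\nabla\mathcal F(w)\|\ge(\sqrt2-1)\sqrt{2\mathcal F(w)}.\tag{18}$$
*If $\mathcal V=L^2(\Omega)$ and $a,b\ge0$, then $\mathcal F(a,b)=\frac12\int_\Omega\phi(a,b)^2\,\mathrm dx$.*

*Proof.* The function
$$k(s):=\tfrac12\phi(1,\sqrt s)^2=1+s+\sqrt s-\sqrt{1+s}-\sqrt{s+s^2}$$
satisfies $k''=-\kappa/2$, $k(0)=0$, and $k'(\infty)=0$. Hence, $k(s)=\frac12\int_0^\infty\min\{\lambda,s\}\kappa(\lambda)\,\mathrm d\lambda$. From $k'(0+)=k(\infty)=\frac12$, one obtains $\int\kappa=\int\lambda\kappa=1$. By (8) and homogeneity, the planar version of $\mathcal F$ is
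$$f(\alpha,\beta)=\tfrac12\phi(\alpha^+,\beta^+)^2+\tfrac12(\alpha^-)^2+\tfrac12(\beta^-)^2.$$
In $L^2(\Omega)$, problem (5) is solved pointwise, so the last assertion follows from Fubini's theorem.

Let $G$ denote the averaged projection on the right-hand side of (17). Using $(u_\lambda,v_\lambda)$ as a competitor for $m_{w+h}(\lambda)$ and integrating gives
$$\mathcal F(w+h)\le\mathcal F(w)+\langle G(w),h\rangle+\tfrac12\|h\|^2.$$
Interchanging $w$ and $w+h$ gives $\mathcal F(w+h)\ge\mathcal F(w)+\langle G(w+h),h\rangle-\frac12\|h\|^2$. Since $G$ is continuous, $\nabla\mathcal F=G$. Applied in the planar case, this also shows that the symbol of $G$ is $\nabla f$.

By (10), $\mathcal F(w)=\int f\,\mathrm d\nu_w$ and $\|\nabla\mathcal F(w)\|^2=\int|\nabla f|^2\,\mathrm d\nu_w$. In view of Theorem 3.2, it remains to prove the Lipschitz bound and (18) for $f$.

Outside the positive quadrant, $2f=|\nabla f|^2=m_\xi(1)$, and off the axes the Hessian is diagonal with entries $0$ or $1$. For $\alpha,\beta>0$ and $r:=|\xi|$,
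$$\frac{|\phi(\xi)|}{\alpha\wedge\beta}=\frac{2(\alpha\vee\beta)}{\alpha+\beta+r}\in[2-\sqrt2,1],\qquad|\nabla\phi(\xi)|^2=3-\frac{2(\alpha+\beta)}r\in[(\sqrt2-1)^2,1].$$
This proves (18). In $\nabla^2f=\nabla\phi\nabla\phi^\top+\phi\nabla^2\phi$, the first summand has eigenvalues in $[0,1]$. The second has eigenvalues $0$ and $\phi/r\in[1-\sqrt2,0]$. Thus, $\|\nabla^2f\|\le1$ off the axes, and the continuous map $\nabla f$ is $1$-Lipschitz. ∎

### 4.2 Existence and error estimates

Let $\mathcal V=H^1(\Omega)$. For $\sigma>0$, consider the smooth unconstrained problem
$$j(w)+\sigma\mathcal F(w)\to\min_{w\in\mathcal X},\tag{P$_\sigma$}$$
and put $\Gamma:=\|\mathtt S\|^2+\max\{\alpha_1,\alpha_2\}+\varepsilon$.

**Proposition 4.2.** *Problem $(\mathrm P_\sigma)$ has a solution. For every $w\in\mathcal X$, the feasible control $R(w)$ satisfies*
$$j(R(w))\le(1+6\Gamma/\sigma)\big(j(w)+\sigma\mathcal F(w)\big).\tag{19}$$
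*In particular, $0\le\bar j-\min(\mathrm P_\sigma)\le6\Gamma\bar j/\sigma$. Every stationary point $w$ of $(\mathrm P_\sigma)$ satisfies*
$$\operatorname{dist}(w,\mathbb C)\le\|w-R(w)\|\le6\sqrt\Gamma\,\|y_{\rm d}\|_{\mathcal D}/\sigma.\tag{20}$$

*Proof.* Since $\mathbb C$ is weakly sequentially closed, $w\mapsto m_w(\lambda)$ is weakly sequentially lower semicontinuous. By Fatou's lemma, so is $\mathcal F$. As $j$ is convex, continuous, and coercive, a solution exists.

From (16) and (18), one obtains
$$\|w-R(w)\|\le(\sqrt2+1)\sqrt{2\mathcal F(w)}\le(\sqrt2+1)^2\|\nabla\mathcal F(w)\|,\tag{21}$$
where $(\sqrt2+1)^2<6$. The function $\sqrt{2j}$ is the norm of an affine map and is $\sqrt\Gamma$-Lipschitz. Hence,
$$\sqrt{2j(R(w))}\le\sqrt{2j(w)}+\sqrt{6\Gamma/\sigma}\,\sqrt{2\sigma\mathcal F(w)},$$
and (19) follows from the Cauchy–Schwarz inequality. Together with $\min(\mathrm P_\sigma)\le\bar j$, it gives the estimate for the optimal values.

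At a stationary point, the homogeneity of $\mathcal F$ yields $\langle\nabla j(w),w\rangle=-2\sigma\mathcal F(w)\le0$. By convexity, $j(w)\le j(0)$. Therefore,
$$\sigma\|\nabla\mathcal F(w)\|=\|\nabla j(w)\|\le\sqrt{2\Gamma j(w)}\le\sqrt\Gamma\,\|y_{\rm d}\|_{\mathcal D},$$
and (20) follows from (21). ∎

These estimates need neither a constraint qualification nor any regularity of the switching set. The pointwise penalty $F$ does not achieve the same rate.

**Example 4.3.** Let $\Omega=(-\frac\pi2,\frac\pi2)$, $\mathcal D=L^2(\Omega)$, $\alpha_1=\alpha_2=0$, $\varepsilon=1$, and $y_{\rm d}=\frac92\sin$. Let $y=\mathtt S[u,v]$ solve $-y''+y=u-v$ with homogeneous Neumann conditions. On $\mathbb C$, the objective is a strictly convex quadratic function of $u-v$. Expansion in Neumann eigenfunctions shows that the solution of (OC) is $(\sin^+,\sin^-)$.

For $0<\delta<1$, add $z:=\frac12(\delta-|\sin|)^+$ to both controls. This leaves $u-v$ unchanged and replaces $u+v$ by $|\sin|\vee\delta$. By the parallelogram law, $j$ decreases by $\frac12(1-\delta^2)\arcsin\delta$. On the other hand,
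$$F(u,v)\le\tfrac12\|z\|_{L^2}^2\le\tfrac14\delta^2\arcsin\delta.$$
The choice $\delta=(\sigma+2)^{-1/2}$ gives
$$\bar j-\inf(j+\sigma F)\ge\frac1{4\sqrt{\sigma+2}}.$$

## 5 Curvature of the complementarity set

In this section, any number $N$ of controls is allowed. Given a set $\mathcal G$ of two-element subsets of $\{1,\dots,N\}$, define
$$\mathbb C_{\mathcal G}:=\{w\in\mathcal V^N\mid w\ge0,\ w_iw_l=0\text{ for all }\{i,l\}\in\mathcal G\}.$$
The intrinsic distance $\varrho(w,w')$ is the infimum of the $\mathcal V^N$-lengths of curves joining $w$ and $w'$ in $\mathbb C_{\mathcal G}$.

A *Hadamard space* is a complete CAT(0) space, i.e., a complete geodesic space whose triangles are at least as thin as Euclidean ones. Its geodesics are unique. The following results will be used.

- **(a)** A finite piecewise spherical flag complex with all edge lengths at least $\pi/2$ is CAT(1), see [14] and [3, II.5.21]. Here, *flag* means that pairwise adjacent vertices span a simplex. The Euclidean cone over a CAT(1) space is CAT(0) [3, II.3.14].
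- **(b)** A complete length space is CAT(0) if the six distances of any four of its points are limits of the distances of quadruples in CAT(0) spaces [3, II.1.11 and II.3.9].
- **(c)** A Lipschitz map from a subset of a Hilbert space into a Hadamard space extends to the whole space with the same constant [9].

**Theorem 5.1.** *Let Assumption 2.3 hold, and let the embedding of $\mathcal V$ into $L^2(\Omega)$ be compact. Then $(\mathbb C_{\mathcal G},\varrho)$ is a Hadamard space, and*
$$\|w-w'\|\le\varrho(w,w')\le\sqrt2\,\|w-w'\|\qquad\text{for all }w,w'\in\mathbb C_{\mathcal G}.\tag{22}$$
*Moreover, there is a $\sqrt2$-Lipschitz retraction of $\mathcal V^N$ onto $\mathbb C_{\mathcal G}$.*

*Proof.* The segments from $w$ and $w'$ to $w\wedge w'$ lie in $\mathbb C_{\mathcal G}$. Their total length is $\|(w-w')^+\|+\|(w-w')^-\|$, so (22) follows from (3). This uses only Assumption 2.3 and shows that $(\mathbb C_{\mathcal G},\varrho)$ is a complete length space. The CAT(0) property is proved for three classes of spaces in turn.

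*Step 1: step functions.* Let $\mathcal V$ be spanned by the characteristic functions $\chi_1,\dots,\chi_n$ of disjoint sets of positive finite measure. By Assumption 2.3, distinct basis vectors $\chi_re_i$ of $\mathcal V^N$ have nonpositive inner products.

The set $\mathbb C_{\mathcal G}$ is the union of the cones spanned by those sets of basis vectors which contain no pair $\{\chi_re_i,\chi_re_l\}$ with $\{i,l\}\in\mathcal G$. This condition involves only pairs. Hence, $(\mathbb C_{\mathcal G},\varrho)$ is the Euclidean cone over a spherical flag complex with edge lengths at least $\pi/2$, and (a) applies.

*Step 2: norms equivalent to the $L^2$-norm.* Let $\mathcal V=L^2(\Omega)$ carry an equivalent inner product satisfying Assumption 2.3. Fix four points of $\mathbb C_{\mathcal G}$, and join them by six Lipschitz curves of almost minimal length. Each curve belongs to
$$H^1(0,1;L^2(\Omega)^N)=L^2(\Omega;H^1(0,1)^N).$$
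For almost every $x\in\Omega$, its value is a curve in the set $\mathbb C_{\mathcal G}\subset\mathbb R^N$ associated with $\mathcal V=\mathbb R$. It can thus be approximated in this Bochner space by simple functions whose values are such curves. Lengths and endpoints converge. Approximate the four points by simple elements of $\mathbb C_{\mathcal G}$ as well.

After a common refinement, these approximations lie in a subspace as in Step 1. The intrinsic distance there is at least $\varrho$. By (22), it is at most the length of the approximating curve plus $\sqrt2$ times the errors at its endpoints. The six distances are thus approximated arbitrarily well, and (b) applies.

*Step 3: compact embedding.* For $z\in L^2(\Omega)$ and $n\ge1$, put
$$\|z\|_n^2:=\min_{\zeta\in\mathcal V}\big(\|\zeta\|^2+n\|z-\zeta\|_{L^2}^2\big).$$
As quotient norms, these are Hilbert norms equivalent to the $L^2$-norm. They increase to $\|z\|$ if $z\in\mathcal V$, and to infinity otherwise. Replacing $\zeta$ by $|\zeta|$ shows that $\||z|\|_n\le\|z\|_n$, which is the sign condition of Assumption 2.3. By Step 2, the associated intrinsic metrics $\varrho_n$ on the $L^2$-version of $\mathbb C_{\mathcal G}$ are CAT(0).

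Fix $w,w'\in\mathbb C_{\mathcal G}$ and let $\ell:=\lim_n\varrho_n(w,w')\le\varrho(w,w')$. The $\varrho_n$-geodesics $\gamma_n\colon[0,1]\to L^2(\Omega)^N$ from $w$ to $w'$ satisfy
$$\|\gamma_n(t)-\gamma_n(s)\|_n\le\ell|t-s|,\qquad\|\gamma_n(t)\|_n\le\|w\|+\ell.$$
They are therefore equicontinuous in $L^2(\Omega)^N$. They also stay within $L^2$-distance $O(n^{-1/2})$ of a fixed ball of $\mathcal V^N$, which is compact in $L^2(\Omega)^N$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $\gamma$ which satisfies the pointwise constraints.

For every fixed $k$, one has $\|\gamma(t)-\gamma(s)\|_k\le\ell|t-s|$. Letting $k\to\infty$ shows that $\gamma$ is an $\ell$-Lipschitz curve in $\mathbb C_{\mathcal G}$. Thus, $\varrho_n(w,w')\to\varrho(w,w')$, and (b) applies once more.

Finally, the identity $(\mathbb C_{\mathcal G},\|\cdot\|)\to(\mathbb C_{\mathcal G},\varrho)$ is $\sqrt2$-Lipschitz. Its extension from (c) is the desired retraction, by the left inequality in (22). ∎

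For two controls, the explicit retraction describes the geodesics between the two pure modes.

**Proposition 5.2.** *Under the assumptions of Theorem 5.1, let $w=(a,b)\in\mathcal X$ with $a,b\ge0$. The geodesic from $(a,0)$ to $(0,b)$ in $\mathbb C$ is $t\mapsto R((1-t)a,tb)$, $t\in[0,1]$, and*
$$\varrho\big((a,0),(0,b)\big)^2=\|w\|^2+\frac12\int_0^\infty m_w(\lambda)\,\lambda^{-3/2}\,\mathrm d\lambda.\tag{23}$$
*In particular, $R(a,b)$ is the midpoint of $(2a,0)$ and $(0,2b)$.*

*Proof.* Since $m_w(\lambda)\le\min\{\lambda\|a\|^2,\|b\|^2\}$, letting $\lambda\to0$ and $\lambda\to\infty$ in (8) and (10) shows that $\nu_w$ is concentrated on $\{\xi\ge0\}$. By the same formulas, the right-hand side of (23) equals
$$\ell^2:=\int(\alpha+\beta)^2\,\mathrm d\nu_w(\alpha,\beta).$$

For $0<t<1$, the solution of (5) for the data $((1-t)a,tb)$ is $((1-t)u_\mu,tv_\mu)$ with $\mu=\lambda(1-t)^2/t^2$. Thus, $T_t(a,b):=R((1-t)a,tb)$ is an averaged projection. For $\xi\ge0$, its symbol consists of the positive and negative parts of $(1-t)\alpha-t\beta$. Applying (10) to $T_t-T_s$ gives
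$$\|T_t(w)-T_s(w)\|\le\ell|t-s|.$$
By continuity, this extends to $s,t\in[0,1]$. It remains to show that the geodesic $\gamma=(u,v)\colon[0,1]\to\mathbb C$ from $(a,0)$ to $(0,b)$ has length at least $\ell$.

For $s<t$, let $P$ be the metric projection of $\mathcal X$ onto $[0,\gamma(s)\vee\gamma(t)]$. If $y\ge0$, then $Py\wedge y$ lies in this interval, and
$$\|Py\wedge y-y\|=\|(Py-y)^-\|\le\|Py-y\|.$$
Hence $Py\le y$, so $P$ maps $\mathbb C$ into itself. It is nonexpansive and fixes $\gamma(s)$ and $\gamma(t)$. Uniqueness of geodesics gives $\gamma\le\gamma(s)\vee\gamma(t)$ on $[s,t]$. The choices $t=1$ and $s=0$ show that $u$ is nonincreasing and $v$ is nondecreasing, respectively. Together with Lemma 2.4, this yields
$$(\tilde u,\tilde v):=\big(u-t\dot u,\ v+(1-t)\dot v\big)\in\mathbb C\qquad\text{for almost every }t.$$

Integrate the identity
$$\|\dot u\|^2=\frac{\|\tilde u-a\|^2}{t^2}+\frac{\mathrm d}{\mathrm dt}\frac{\|u-a\|^2}t$$
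and its time-reversed analogue for $v$. This gives
$$\begin{aligned}\varrho\big((a,0),(0,b)\big)^2&\ge\int_0^1\|\dot\gamma\|^2\,\mathrm dt=\|w\|^2+\int_0^1\left(\frac{\|\tilde u-a\|^2}{t^2}+\frac{\|\tilde v-b\|^2}{(1-t)^2}\right)\mathrm dt\\&\ge\|w\|^2+\int_0^1\frac{m_w\big((1-t)^2/t^2\big)}{(1-t)^2}\,\mathrm dt.\end{aligned}$$
The substitution $\lambda=(1-t)^2/t^2$ turns the last expression into $\ell^2$. ∎

## 6 Conclusions

Passing from $L^2$ to $H^1$ secures the existence of optimal controls, but pointwise NCP-functions are no longer Lipschitz continuous. Averaging weighted projections recovers a Lipschitz retraction and a smooth merit function with the planar constants. The same constants hold, independently of the mesh, for nodal discretizations satisfying Assumption 2.3.

The price is nonlocality. Evaluating $R$ or $\mathcal F$ requires solving the parametric problem (5), and no claim about numerical efficiency is made here. Proposition 4.2 bounds the infeasibility of all stationary points of the penalized problems, but it does not assert that their limits are local minimizers. It remains open whether a Lipschitz retraction exists for the switching constraint $uv=0$ without sign conditions, and whether $\mathbb C$ is bi-Lipschitz equivalent to a Hilbert space by a nonlinear map.

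## A A lemma on continuous selections

The following standard fact was used in the proof of Theorem 3.2.

**Lemma A.1.** *Let $\Theta_1,\dots,\Theta_n\colon[0,1]\to\mathcal X$ be $C$-Lipschitz. If $\Theta$ is continuous and $\Theta(t)\in\{\Theta_1(t),\dots,\Theta_n(t)\}$ for all $t$, then $\Theta$ is $C$-Lipschitz.*

*Proof.* Fix $s$. If $\Theta_i(s)\ne\Theta(s)$, then $\Theta_i\ne\Theta$ near $s$. Hence, $\|\Theta(t)-\Theta(s)\|\le C|t-s|$ for all $t$ near $s$. For $r<r'$, the set of all $t\in[r,r']$ with $\|\Theta(t)-\Theta(r)\|\le C(t-r)$ is nonempty and closed. By the local estimate, its maximum is $r'$. ∎
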